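# Dependence Rank of a Copula: An Additive Normal Form and Density Estimation at the $r$-Dimensional Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula active subspaces aim to estimate a $d$-variate noise density at the cost of an $r$-variate one, using the covariance of the copula score. Exact low rank of that covariance is a severe restriction. We use instead the covariance of the score of each group of coordinates conditional on that group, and call its largest rank the dependence rank. We prove that a nondegenerate law of dependence rank $r$ in dimension $d\ge 2r+2$ has log-density $F(\sum_i\varphi_i(x_i))+\sum_i b_i(x_i)$, with curves $\varphi_i$ in $\mathbb R^r$ whose sum is unique up to an affine map. The threshold $2r+2$ is sharp for $r\ge2$. For analytic densities, a local form holds with $3r$ indices and no nondegeneracy condition. The form includes Archimedean copulas, elliptical factor copulas, mixtures of product densities and the reduced models of copula active subspaces. We then give an estimator for this form on a cube, with every function unknown, that runs in time polynomial in $d$ and the sample size $N$. Under a signal condition and for smoothness $s\ge3$, it attains the minimax KL rate $N^{-2s/(2s+r)}$ with a constant polynomial in $d$. It also satisfies an oracle inequality when the form is only approximate.

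## 1. Introduction

When observations carry additive noise of unknown density $\pi$, Bayesian inference must use an estimate $\widehat\pi$. The KL divergence from the true posterior to the computed one, averaged over observations, is at most $\mathcal D_{\rm KL}(\pi\|\widehat\pi)$ [8, eq. (1.1)]. For a general density on $[0,1]^d$ with $s$ derivatives, the best attainable value from $N$ samples has order $N^{-2s/(2s+d)}$, which is of little use when $d$ is large.

Chen and van Leeuwen [8] address this with Copula Active Subspaces (CAS). They transform the marginals to standard Gaussians and keep the $r$ leading eigenvectors of the covariance $\mathbf C$ of the copula score. Their premise is that arbitrary marginals with $r$-dimensional dependence should pose an $r$-dimensional problem. Two questions about this premise remain. Which laws have $r$-dimensional dependence? Can they be estimated, marginals included, at the $r$-dimensional rate by a tractable procedure?

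The condition $\operatorname{rank}\mathbf C\le r$ is too narrow an answer to the first question. It fails at $r=4$ for the three examples of [8], although each has four dependent latent coordinates. An Archimedean copula density is a product of univariate factors and a function of one statistic, yet it has $\operatorname{rank}\mathbf C\ge d-1$ unless its coordinates are independent. On the second question, the a priori bound of the sequel [9] retains terms that do not vanish as $N$ grows.

We replace the covariance of the score by its conditional covariances. Their rank is at most $r$ whenever every group of coordinates affects the others through some smooth statistic with $r$ components. The statistics may be nonlinear, and no relation between those of different groups is assumed. We show that they are nevertheless forced to be partial sums of a single additive index:
$$\log\pi(x)=F(\Phi(x))+\sum_{i=1}^d b_i(x_i),\qquad \Phi(x)=\sum_{i=1}^d\varphi_i(x_i).\tag{1.1}$$
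We then estimate all the functions in (1.1).

**Related work.** Certified dimension reduction [21] and non-Gaussian component analysis [4] use linear indices. Chakraborty and Dunson [7] obtain low-dimensional rates in linear factor models with Gaussian noise, and Chhor, Klopp and Tsybakov [11] treat low-rank sums of product densities. Additive sufficient statistics underlie Bartholomew's factor models [3], where they come from an assumed latent variable.

For one partition of the variables, Abelson [1] related the rank of mixed derivatives to the number of quantities exchanged. For scalar statistics, overlapping separability implies additivity by Gorman's theorem [14]. Group configuration theorems [10] derive abelian structure in a related way. Our structure theorems allow vector statistics and work modulo unknown univariate terms. For Gaussian laws they reduce to questions about changing the diagonal of a matrix, studied by Albert [2], by Drton, Sturmfels and Sullivant [12], and without genericity by Karam [17, §4]. Our proofs start from those matrix arguments.

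For regression with a scalar additive index and an unknown link, Horowitz [15] recovered the components by averaging ratios of derivatives. Horowitz and Mammen [16] obtained optimal rates by nonconvex least squares. Our Stage 1 extends Horowitz's device to vector indices without a response variable. Stage 2 uses a contrastive loss [6], a stability argument [13] and progressive mixing [19]. We know of no earlier polynomial-time estimator with the $r$-dimensional rate for (1.1).

**Contributions.**

1. *A normal form for low-dimensional dependence.* Dependence rank $r$ implies (1.1) globally, with $r$ indices, under nondegeneracy (Theorem 2.2). For every analytic density it implies (1.1) near almost every point, with at most $3r$ indices (Theorem 2.3).
2. *The $r$-dimensional rate in polynomial time.* A two-stage estimator satisfies a KL oracle inequality with remainder $N^{-2s/(2s+r)}$ (Theorem 4.1), and this rate is optimal (Proposition 4.4).

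Section 2 treats the true law. Section 3 defines the estimator and Section 4 bounds its error. The longer proofs are in the appendices.

## 2. Dependence rank

Let $\Omega$ be a product of $d$ open intervals, and let $\pi$ be a positive density on $\Omega$ with $L=\log\pi\in C^2$. Subsets of $[d]=\{1,\dots,d\}$ used as subscripts denote subvectors, submatrices and marginal densities.

### 2.1. Exact linear reductions

In [8], $Z$ has standard Gaussian marginals, $c^Z$ is its density relative to the standard Gaussian, and $\mathbf C=\operatorname{Cov}(\nabla\log c^Z)$. The reduction is exact when $c^Z(z)=c(V^\top z)$ for a $d\times r$ matrix $V$ with orthonormal columns. CAS finds $V$ by projecting the score onto gradients of Hermite polynomials of degree at most $K$.

**Proposition 2.1 (Rigidity of exact linear reductions).** *Let $c^Z(z)=c(V^\top z)$, and let $a_1,\dots,a_d$ be the rows of $V$. If $r=1$, the coordinates are independent. If no nonzero homogeneous polynomial of degree $K$ vanishes at every $a_i$, the projected score is zero. The latter condition holds for almost every $V$ when $d\ge\binom{K+r-1}{K}$.*

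*Proof.* Put $U=V^\top Z$. Then $Z_i$ is the sum of $a_i\cdot U$ and an independent $\mathcal N(0,1-|a_i|^2)$ variable. Dividing characteristic functions gives $a_i\cdot U\sim\mathcal N(0,|a_i|^2)$, which settles $r=1$.

Let $G$ be standard Gaussian in $\mathbb R^r$. For $k\le K$, the form $a\mapsto\mathbb E(a\cdot U)^k-\mathbb E(a\cdot G)^k$ vanishes at every $a_i$. So does its product with any form of degree $K-k$, and hence it is zero. Thus $Z$ has Gaussian moments through degree $K$. The right side of the score-matching equations is $\mathbb E[Z\cdot\nabla H_\alpha-\Delta H_\alpha]=|\alpha|\,\mathbb EH_\alpha=0$. Finally, forms of degree $K$ have dimension $\binom{K+r-1}{K}$, and that many generic points determine them. ∎

For an exchangeable law, symmetry gives $\operatorname{rank}\mathbf C\in\{0,1,d-1,d\}$. The proposition excludes rank one. Every dependent exchangeable copula with finite $\mathbf C$ therefore has $\operatorname{rank}\mathbf C\ge d-1$.

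### 2.2. Conditional score covariance

For $B\subset[d]$ define
$$E_B(x_B)=\operatorname{span}\{\nabla_BL(x_B,y)-\nabla_BL(x_B,y'):\ y,y'\in\Omega_{B^c}\}.$$
This is the range of $\operatorname{Cov}(\nabla_BL(X)\mid X_B=x_B)$ whenever that matrix is finite. It contains every existing derivative $\nabla_B\partial^\alpha L$ with $\alpha\ne0$ supported outside $B$. The *dependence rank* is
$$\rho(\pi)=\max_{B}\max_{x_B}\dim E_B(x_B).$$

Adding univariate functions to $L$ leaves $E_B$ unchanged, and a smooth change of individual coordinates multiplies it by an invertible diagonal matrix. Hence $\rho$ is a property of the copula, and $\rho\le\operatorname{rank}\mathbf C$.

If the conditional density of $X_{B^c}$ depends smoothly on an $r$-component statistic of $x_B$, then $E_B$ lies in the span of the gradients of those components. In particular, (1.1) with $\Phi\in\mathbb R^r$ gives $\rho\le r$. The following bounds can be read from the densities.

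| Family | Curve $\varphi_i$ | Bound on $\rho$ |
|---|---|---|
| Archimedean copula with generator $\psi$ | $\psi^{-1}(x_i)$ | $1$ |
| Centered elliptical law with dispersion $\operatorname{diag}(\delta)$ plus rank $k$ | $(x_i^2/\delta_i,\ a_ix_i)$ | $k+1$ |
| Mixture of product densities $p_0,\dots,p_k$ | $(\log(p_{l,i}/p_{0,i}))_{1\le l\le k}$ | $k$ |
| Exponential-family model with $k$ factors, (4.2) below | sufficient statistic | $k$ |
| $(T_i(X_i))_i$ is non-Gaussian only on a $k$-dimensional subspace | $a_iT_i(x_i)$ | $k$ |

In the last row the $T_i$ are smooth and increasing, and the complementary component is an independent standard Gaussian. That row contains the reduced models of [8], and its three examples with $k=4$.

### 2.3. The normal form

**Theorem 2.2 (Global normal form).** *Let $L\in C^s(\Omega)$ with $s\ge4$. Suppose that $r\ge1$, $\rho(\pi)\le r$ and $d\ge2r+2$. Suppose also that every $r\times r$ submatrix of $\nabla^2L$ with disjoint row and column sets is invertible throughout $\Omega$. Then (1.1) holds on $\Omega$ with $\mathbb R^r$-valued curves $\varphi_i$. The functions $\varphi_i$ and $b_i$ are $C^s$, and $F$ is $C^s$ on the open set $\Phi(\Omega)$. The index $\Phi$ is unique up to an invertible affine map.*

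*Proof.* See Appendix A.

Without the conditions on the minors and on $d$, the number of indices is still bounded in terms of $\rho$ alone.

**Theorem 2.3 (Normal form without nondegeneracy).** *Let $L$ be real analytic. There are $k\le3\rho(\pi)$, $\mathbb R^k$-valued functions $\varphi_i$ and real functions $b_i$, each analytic outside a discrete set, with the following property. Every point outside a closed null set has a neighborhood on which (1.1) holds for some analytic $F$. Only $F$ depends on the neighborhood.*

*Proof.* See Appendix B.

**Proposition 2.4 (Sharpness).** *For $r\ge2$, Theorem 2.2 fails at $d=2r+1$. The factor $3$ in Theorem 2.3 cannot be replaced by a number below $2$.*

*Proof.* Take a Gaussian law with $d=2r+1$. Almost every precision matrix gives $\rho=r$ and invertible submatrices as required. If (1.1) holds on an open set with $k$ indices, the precision matrix is diagonal plus a symmetric matrix of rank at most $k$. Symmetric matrices of rank at most $k\le d$ have codimension $(d-k)(d-k+1)/2$. For almost every precision matrix this number must therefore be at most $d$. That excludes $k=r$ when $r\ge2$, and it gives $k\ge d-\sqrt{2d}$. ∎

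## 3. The estimator

From now on densities are supported on $[0,1]^d$. Fix integers $r,q\ge1$ and $s\ge3$, and constants $A,A'\ge1$.

**Assumption 3.1 (Model class and sampling law).** For $0<\kappa\le1$, the class $\mathcal M(\kappa)$ consists of the densities $p$ of the form (1.1), with $\Phi\in\mathbb R^r$, that satisfy the following two conditions.

- (A1) *Smoothness.* The functions $\varphi_i,b_i$ on $[0,1]$ and $F$ on $\mathbb R^r$ are $C^s$, and their derivatives of orders $1,\dots,s$ are bounded by $A$.
- (A2) *Signal.* There are disjoint $r$-sets $S_1,S_2\subset[d]$ and points $z_1,z_2\in[0,1]^r$ as follows. For each $l\in\{1,2\}$ and $i\notin S_l$, some $T\subset[d]\setminus(S_l\cup\{i\})$ with $|T|\le q$ has
$$\operatorname{Cov}_p\big(\nabla_{S_l}\log p_{S_l\cup\{i\}\cup T}\ \big|\ X_{S_l}=z_l,\ X_i=t\big)\succeq\kappa I\qquad(0\le t\le1).$$

The sampling law $\pi$ need not belong to the class. It satisfies:

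- (A3) *Bounded conditionals.* The density of each coordinate given all the others lies in $[1/A',A']$.

Condition (A2) asks that two groups of $r$ coordinates each reveal all $r$ indices through marginals of bounded dimension. It plays the role of the rank condition on the projected score in [8]. Condition (A1) does not bound $F$ itself, so dependence can be strong. Every member of the class satisfies (A3) for some $A'=A'(r,A)$.

The estimator is given only $(r,s,q,A)$. It splits $N\ge3$ i.i.d. samples into three parts of size $n=\lfloor N/3\rfloor$ and runs Stages 1 and 2 once for each *candidate*. A candidate consists of:

- a resolution $m\in\{1,2,4,\dots\}$ with $m\le N$;
- a bandwidth $h\in\{1,\frac12,\frac14,\dots\}$ with $nh^{2s+r}\ge1$;
- disjoint $r$-sets $S_1,S_2$, and cells $W_1,W_2$ of the grid of mesh $1/m$ on $[0,1]^r$;
- an $r\times r$ matrix $\Gamma$ with entries in $m^{-1}\mathbb Z\cap[-A-1,A+1]$.

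Let $w_l$ be a fixed smooth, compactly supported probability density on $(0,1)^r$, rescaled to $W_l$.

### 3.1. Stage 1: index identification

Fix $l$ and $i\notin S_l$. Put $B=S_l\cup\{i\}$ and write $x_B=(y,t)$. Let $\psi(x_{B^c})$ list the indicators $\mathbf 1\{x_T\in Q\}$ over all $T\subset B^c$ with $|T|\le q$ and all grid cells $Q$ of mesh $1/m$. Define
$$\mu(y,t)=\int\psi(x_{B^c})\,p(y,t,x_{B^c})\,dx_{B^c},\qquad J_l(y)=(\varphi_j'(y_j))_{j\in S_l}.$$
Under (1.1), $\mu$ is $\exp(\sum_{j\in B}b_j)$ times a function of $\sum_{j\in B}\varphi_j$. Wherever $J_l$ is invertible, the chain rule gives
$$\partial_t\mu=(\partial_y\mu)R_{l,i}+\beta\mu,\qquad R_{l,i}(y,t)=J_l(y)^{-1}\varphi_i'(t),\tag{3.1}$$
with $\beta=b_i'-R_{l,i}\cdot(b_j')_{j\in S_l}$. This is a linear equation for $(R_{l,i},\beta)$ in which $F$ does not appear.

To estimate $\mu$, take a smooth density $\chi$ supported in $[0,1]$, with orthonormal polynomials $P_0,\dots,P_{s-1}$. Let $K_h$ be the $(r+1)$-fold product of the boundary kernel
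$$k_h(t,t')=h^{-1}\chi(v)\sum_{j<s}P_j(t)P_j(v),\qquad v=\frac{t'-(1-h)t}{h}.$$
Let $\widehat\mu(x_B)$ be the average of $\psi(X_{B^c})K_h(x_B,X_B)$ over the first subsample. Substitute $\widehat\mu$ in the first equation of (3.1) and solve by least squares over $|(R,\beta)|\le m$, taking the solution of least norm. Call the result $\widehat R_{l,i}(y,t)$, and set
$$\widehat v_i(t)=\begin{cases}\displaystyle\Gamma\int w_1(y)\,\widehat R_{1,i}(y,t)\,dy,&i\notin S_1,\\[8pt]\displaystyle\Gamma\iint w_1(y)w_2(y')\sum_{k\in S_2}\widehat R_{1,k}(y,y'_k)\,\widehat R_{2,i}(y',t)_k\,dy\,dy',&i\in S_1.\end{cases}\tag{3.2}$$
The estimate $\widehat\varphi_i$ is the antiderivative of $\widehat v_i$ with integral zero, projected pointwise onto the ball of radius $2A$.

With the exact $R_{l,i}$, both lines of (3.2) equal $M\varphi_i'(t)$ for the same matrix $M=\Gamma\int w_1J_1^{-1}$. All $d$ curves are thus estimated in a common basis.

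### 3.2. Stage 2: conditional densities

For each $i$, let $\mathcal G_i$ consist of the functions
$$g(x_1,\dots,x_i)=f\Big(\sum_{j\le i}\widehat\varphi_j(x_j)\Big)+a(x_i).$$
Here $f$ on $[-2Ad,2Ad]^r$ and $a$ on $[0,1]$ are tensor cardinal splines of order $s$ and mesh $h$. In each, one B-spline coefficient is zero and adjacent coefficients differ by at most $C_1h$. The constant $C_1=C_1(r,s,A)$ is fixed in Appendix D.

Attach an independent uniform variable $X_i'$ to each point of the second subsample. Let $\widehat g_i$ minimize over $\mathcal G_i$, to within $1/n$, the sum over that subsample of
$$\ell\big(g(X_{<i},X_i)-g(X_{<i},X_i')\big),\qquad \ell(u)=\log(1+e^{-u}).\tag{3.3}$$
This is logistic regression under linear constraints. The density of the candidate is
$$\widetilde\pi(x)=\prod_{i=1}^d\frac{e^{\widehat g_i(x_{<i},x_i)}}{\int_0^1e^{\widehat g_i(x_{<i},t)}\,dt}.\tag{3.4}$$

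### 3.3. Aggregation and cost

Place the uniform prior on the candidate densities. The final estimate $\widehat\pi$ is the average of the posterior predictive densities after $0,1,\dots,n$ points of the third subsample.

The number of candidates, the length of $\psi$ and the number of spline coefficients are polynomial in $N$ and $d$. The integrands in (3.2) are polynomially bounded. Monte Carlo integration on a fine grid of $t$, followed by linear interpolation, therefore gives $\widehat\varphi_i$ to mean-square error $1/N$ at polynomial cost. This error does not affect the bounds below. The programs (3.3) are convex, and the normalizers in (3.4) are one-dimensional integrals of Lipschitz functions. The fit thus takes polynomially many arithmetic operations, as does evaluation of $\widehat\pi$ to any inverse-polynomial relative accuracy.

## 4. Error of the estimator

Constants $c,C,C_0>0$ depend only on $(r,s,q,A,A')$. We write $a\lesssim b$ for $a\le(d/\kappa)^Cb$.

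**Theorem 4.1 (Oracle inequality at the $r$-dimensional rate).** *Let $\pi$ satisfy (A3). For every $\kappa\in(0,1]$ and $p\in\mathcal M(\kappa)$,*
$$\mathbb E\,\mathcal D_{\rm KL}(\pi\|\widehat\pi)\le(d/\kappa)^C\Big(\mathcal D_{\rm KL}(\pi\|p)+N^{-2s/(2s+r)}\Big).\tag{4.1}$$

The same bound holds for the averaged posterior divergence described in Section 1. The proof combines one result for each stage. Put $\eta^2=\mathcal D_{\rm KL}(\pi\|p)$, and translate the argument of $F$ so that $\int_0^1\varphi_i=0$.

**Proposition 4.2 (Index recovery).** *For a sufficiently large $C_0$, suppose that $C_0/\kappa\le m\le2C_0/\kappa$ and $h^s\ge\eta$. Some candidate with these $m$ and $h$, depending on $p$ but not on the sample, has $\|M-I\|\le\frac12$ and*
$$\mathbb E\|\widehat\varphi_i-M\varphi_i\|_{L^2}^2\lesssim h^{2s}\qquad(1\le i\le d).$$

*Proof.* See Appendix C.

**Proposition 4.3 (Density error at an estimated index).** *Conditionally on the first subsample, for every candidate and every matrix $M$ with $\|M-I\|\le\frac12$,*
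$$\mathbb E\,\mathcal D_{\rm KL}(\pi\|\widetilde\pi)\le C\Big(\eta^2+dh^{2s}+\frac{d^{r+1}}{nh^r}+d^2\sum_i\|\widehat\varphi_i-M\varphi_i\|_{L^2}^2\Big).$$

*Proof.* See Appendix D.

*Proof of Theorem 4.1.* Every factor in (3.4) is at least $c$, so (A3) gives $\mathcal D_{\rm KL}(\pi\|\widehat\pi)\le Cd$. This proves (4.1) if $\eta>1$ or $N<2C_0/\kappa$.

Otherwise take $m$ as in Proposition 4.2 and the smallest admissible $h$ with $h^s\ge\eta$. Then $(nh^r)^{-1}\le h^{2s}\le C(\eta^2+N^{-2s/(2s+r)})$. By the two propositions, one fixed candidate satisfies (4.1).

Let $\widetilde\pi_1,\dots,\widetilde\pi_P$ be all the candidate densities, and condition on the first two subsamples. Convexity and the chain rule give, as in [19],
$$(n+1)\,\mathbb E\,\mathcal D_{\rm KL}(\pi\|\widehat\pi)\le\mathcal D_{\rm KL}\Big(\pi^{\otimes(n+1)}\Big\|\frac1P\sum_j\widetilde\pi_j^{\otimes(n+1)}\Big)\le\log P+(n+1)\min_j\mathcal D_{\rm KL}(\pi\|\widetilde\pi_j).$$
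Since $\log P\le C\log(dN)$, (4.1) follows. ∎

**Proposition 4.4 (Lower bound).** *Let $d\ge3r$ and $q\ge r$. If $A$ is large enough and $\kappa$ is small enough, depending only on $r$ and $s$, then every estimator has worst-case KL risk at least $cN^{-2s/(2s+r)}$ over $\mathcal M(\kappa)$.*

The next result gives two sources of laws in the class. The first assumes no functional form. In the second, the constants do not depend on $d$.

**Corollary 4.5 (Laws estimated at the $r$-dimensional rate).**

*(i) Let a density satisfy the hypotheses of Theorem 2.2 with $\Omega\supset[0,1]^d$. Its normalized restriction to the cube belongs to $\mathcal M(\kappa)$ with $q=d$, for some $A$ and $\kappa$. It is therefore estimated with KL risk $O(N^{-2s/(2s+r)})$.*

*(ii) Let*
$$p(x)=\int\prod_{i=1}^d\exp\big(\theta\cdot\varphi_i(x_i)+b_i(x_i)-\Lambda_i(\theta)\big)\,\nu(d\theta),\tag{4.2}$$
*where $\Lambda_i$ normalizes the $i$-th factor and $\varphi_i,b_i$ satisfy (A1) with constant $A_0$. Let $\nu$ be supported in the ball of radius $A_0$ in $\mathbb R^r$, with covariance at least $\kappa_0I$. Suppose that for three disjoint $r$-sets $S$, the matrix $(\varphi_j')_{j\in S}$ has least singular value at least $\kappa_0$ at some point. Then $p\in\mathcal M(\kappa)$ with $q=r$, where $A$ and $\kappa$ depend only on $(r,s,A_0,\kappa_0)$. Its KL risk is at most $d^CN^{-2s/(2s+r)}$, with $C$ depending only on the same four constants.*

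*Proofs.* See Appendix E for Proposition 4.4 and Corollary 4.5.

In (ii), neither the latent law nor any of the $d$ exponential families is known to the estimator.

## 5. Limitations and scaling

Theorem 4.1 concerns densities on a cube with bounded conditionals. Laws with unbounded support or corner singularities, including the examples of [8], must first be restricted to a box, and (A2) must hold there. The exponent of $d/\kappa$ has not been optimized, and we report no experiments. Subfamilies with very smooth $F$, such as finite mixtures, can admit faster rates.

Some signal condition is needed for polynomial cost, at least for statistical-query algorithms [18]. The $2^d-1$ densities $1+\frac12\cos(2\pi\sum_{i\in I}x_i)$, with $I\ne\emptyset$, satisfy (A1) with $r=1$ and a fixed $A$. Their deviations from the uniform density are orthogonal. By Bessel's inequality, the mean of a query bounded by one differs from its uniform mean by more than $\tau$ for at most $1/(8\tau^2)$ of them. Identifying $I$ at tolerance $\tau$ therefore takes at least a constant times $\tau^22^d$ queries.

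Two structural questions remain open. The best factor in Theorem 2.3 lies between $2$ and $3$. We also do not bound the KL distance to (1.1) by the trailing eigenvalues of the conditional score covariances.

## 6. Conclusion

Conditional score covariances measure the dimension of dependence without a choice of marginal scale. Under nondegeneracy, dependence rank $r$ is equivalent to an $r$-dimensional additive index once $d\ge2r+2$. For analytic laws a local equivalence holds within a factor of three in every dimension. Under Assumption 3.1, the index can be recovered from low-dimensional marginals by linear equations, and the whole density can be estimated at the $r$-dimensional minimax rate in polynomial time.

## Appendix A. Proof of Theorem 2.2

Write $H=\nabla^2L$.

*Completing the diagonal.* Let $|B|=r+1$. The columns of $H_{B,B^c}$ lie in $E_B$ and have rank at least $r$, so they span it. Thus
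$$\ell_B:=E_B(x_B)^\perp=\ker H_{B^c,B}$$
is a line that depends only on $x_B$. Its nonzero vectors have no zero entry.

For disjoint $r$-sets $I,J$ not containing $k$, put $h_k(I,J)=H_{kJ}H_{IJ}^{-1}H_{Ik}$. The vector $(H_{IJ}^{-1}H_{Ik},-1)$ spans $\ell_{J\cup\{k\}}$, so $h_k(I,J)$ does not depend on $I$ for fixed $J$. By symmetry it does not depend on $J$ for fixed $I$. Since $d\ge2r+2$, some index lies outside $I\cup J\cup\{k\}$. Using a spare index to exchange one element at a time, we can pass between any two pairs $(I,J)$. Hence $h_k$ is well defined.

Let $\widetilde H$ be $H$ with its diagonal replaced by $(h_k)$. Extend $\lambda\in\ell_B$ by zeros. Then $(\widetilde H\lambda)_k=0$ for $k\notin B$ by the definition of $\ell_B$. It also vanishes for $k\in B$, by the definition of $h_k$ with $J=B\setminus\{k\}$. So $\widetilde H$ has rank $r$, and any $r$ of its columns or rows are independent.

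*Separating the variables.* Let $V$ consist of $r$ fixed rows of $\widetilde H$, and call its columns $v_i$. The linear relations among the $v_i$ with $i\ne j$ are spanned by the lines $\ell_B$ with $j\notin B$, so they do not depend on $x_j$. There is therefore a unique $C^1$ matrix function $A_j$ with
$$\partial_jv_i=A_jv_i\qquad(i\ne j).$$
For $j\ne k$, the vectors $v_i$ with $i\notin\{j,k\}$ span $\mathbb R^r$. Equality of their mixed derivatives gives
$$\partial_kA_j+A_jA_k=\partial_jA_k+A_kA_j.$$
By the Frobenius theorem for linear systems, $\partial_jG=A_jG$ has an invertible solution on the box $\Omega$. Replace $V$ by $G^{-1}V$. Each $v_i$ now depends only on $x_i$. Let $\varphi_i$ be an antiderivative of $v_i$.

*Integrating.* The symmetric matrix $\widetilde H$ has the same kernel as $V$, so $\widetilde H=V^\top YV$ for a symmetric $C^2$ matrix function $Y$. For distinct $i,j,k$, the identity $\partial_kH_{ij}=\partial_iH_{kj}$ reads
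$$v_j^\top\big(\partial_k(Yv_i)-\partial_i(Yv_k)\big)=0.$$
These $v_j$ span $\mathbb R^r$, so the expression in parentheses vanishes. Hence there is $\zeta:\Omega\to\mathbb R^r$ with $\partial_i\zeta=Yv_i$. For $i\ne j$ we get $\partial_i(\partial_jL-v_j\cdot\zeta)=0$, so $\partial_jL-v_j\cdot\zeta=b_j'(x_j)$ for some $b_j$. With $L_0=L-\sum_jb_j$, this says
$$\nabla L_0=V^\top\zeta.\tag{A.1}$$

*Connecting the level sets.* Suppose that $\Phi(x)=\Phi(y)$ and $x\ne y$. We show that $L_0(x)=L_0(y)$. Each maximal minor of $V$ has a constant nonzero sign on $\Omega$. Let $\bar v_i=\int_0^1v_i(x_i+t(y_i-x_i))\,dt$. By multilinearity, the maximal minors of $\bar V=(\bar v_i)$ have the same signs. Moreover $\bar V(y-x)=0$.

Consider the nonzero vectors of $\ker\bar V$ whose nonzero entries have the signs of the corresponding entries of $y-x$. Choose one with minimal support $B$. Any $r$ columns are independent, so $|B|\ge r+1$. If $|B|>r+1$, subtracting a suitable multiple of a kernel vector supported on $r+1$ elements of $B$ would shrink the support without reversing a sign. Thus $|B|=r+1$.

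By Cramer's rule, the signs of a relation among $r+1$ columns are determined by the signs of the minors. At every point, $\ell_B$ therefore contains a unit vector $\lambda$ with $\operatorname{sign}\lambda_i=\operatorname{sign}(y_i-x_i)$ for $i\in B$. The flow of $\lambda$ preserves $\Phi$, and it preserves $L_0$ by (A.1). Started at $x$, it moves each coordinate in $B$ toward $y_i$, with speed bounded below on the compact box spanned by $x$ and $y$. Stop when the first coordinate arrives. The new point differs from $y$ in fewer coordinates, so induction gives $L_0(x)=L_0(y)$. Hence $L_0=F\circ\Phi$.

*Regularity.* Locally $E_B$ is spanned by $r$ differences of gradients of $L$, so $\ell_B$ is $C^{s-1}$. For $\lambda\in\ell_B$,
$$\sum_{j\in B}\lambda_jv_j=0,\qquad\sum_{j\in B}\lambda_j(\partial_jL-b_j')=0.$$
Freezing every variable except $x_i$, with $i\in B$, shows that $v_i$ and $b_i'$ are $C^{s-1}$. Thus $\Phi$ is a $C^s$ submersion, its image is open, and $F$ is $C^s$.

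*Uniqueness.* Let $V_*$ be the Jacobian of a second $r$-dimensional index, with outer function $F_*$. The matrix $V_*^\top(\nabla^2F_*)V_*$ has rank at most $r$ and agrees with $H$ off the diagonal. Its minor on rows $I\cup\{k\}$ and columns $J\cup\{k\}$ vanishes, which forces its diagonal to be $(h_k)$. It therefore equals $\widetilde H$, and $V_*=G_*V$ for an invertible $G_*(x)$. Any $r$ columns determine $G_*$. Choosing columns other than the $j$-th shows that $G_*$ does not depend on $x_j$. Hence $G_*$ is constant. ∎

## Appendix B. Proof of Theorem 2.3

*A maximal block.* Let $n$ be the largest integer with the following property. There are disjoint sets $S,T$ with $|S|=n$ and $|T|\le n$, and nonzero multi-indices $\alpha_1,\dots,\alpha_n$ supported in $T$, such that $g=(\partial^{\alpha_a}L)_{a\le n}$ has $\det\partial_Sg\not\equiv0$. The rows of $\partial_Sg$ lie in $E_S$, so $n\le\rho$.

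If $n=0$, all mixed second derivatives vanish and $L$ is additive. Otherwise take an open box $Q$ on which $\det\partial_Sg\ne0$, and a point $z\in Q$. Put $B=[d]\setminus(S\cup T)$. For $i\in B$ define
$$R_i=(\partial_Sg)^{-1}\partial_ig,\qquad\xi_i=\partial_i-R_i\cdot\nabla_S,\qquad\beta_i=\xi_iL.$$

Let $j\notin S\cup\{i\}$, and let $f$ be $\partial_jL$ or a component of $\partial_jg$. Maximality, applied to $S\cup\{i\}$ and $T\cup\{j\}$, gives
$$0=\det\partial_{S\cup\{i\}}(g,f)=\pm(\det\partial_Sg)\,\xi_if.$$
Differentiating $\xi_ig=0$ in $x_j$ now gives $(\partial_Sg)\,\partial_jR_i=0$. Hence $\partial_jR_i=0$, and then $\partial_j\beta_i=\xi_i\partial_jL=0$. On $Q$ we therefore have
$$\partial_iL(x)=R_i(x_S,x_i)\cdot\nabla_SL(x)+\beta_i(x_S,x_i)\qquad(i\in B).\tag{B.1}$$

*Freezing the block.* Let $\mathcal U$ be the family of vector fields on $Q_B$ given by
$$\big(R_i(y,x_i)_a\big)_{i\in B},\qquad\big(\beta_i(y,x_i)-\beta_i(z_S,x_i)\big)_{i\in B},$$
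for $y\in Q_S$ and $a\in S$. The $i$-th entry of each field depends only on $x_i$.

Fields of the first kind take values in $E_B(x_B)$, because they are combinations of rows of $\partial_Bg$. Subtracting (B.1) at $x_S=z_S$ from (B.1) at $x_S=y$ shows the same for the second kind. So $\mathcal U$ spans at most $\rho$ dimensions at each point. Choose a point where this dimension is largest, and fields $u^1,\dots,u^{k'}\in\mathcal U$ that form a basis there. They remain a basis nearby, and $k'\le\rho$.

Let $V(x)$ have as rows the coordinate vectors $e_j$ for $j\in S\cup T$ and the fields $u^a$ extended by zeros. Let $\beta(x)=(\beta_i(z_S,x_i))_{i\in B}$, also extended by zeros. The matrix $V$ has $k\le2n+k'\le3\rho$ rows, and its $i$-th column depends only on $x_i$. On an open set, $V$ has full row rank, and by (B.1) its row space contains $\nabla L-\beta$.

*Continuation.* For fixed $y$, the formulas for $R_i(y,\cdot)$ and $\beta_i(y,\cdot)$, with the other variables frozen at $z$, are quotients of analytic functions on the whole $i$-th interval. Thus $V$ and $\beta$ extend to $\Omega$ outside a discrete set in each coordinate. Their minors become analytic on $\Omega$ after clearing denominators. Both the rank statement and the row-space statement therefore hold outside a closed null set.

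Let $\varphi_i$ and $b_i$ be antiderivatives of the $i$-th column of $V$ and the $i$-th entry of $\beta$ on each interval between singularities. Outside the null set, $\Phi$ is a submersion and the gradient of $L-\sum_ib_i$ lies in the row space of its Jacobian. So $L-\sum_ib_i$ is locally an analytic function of $\Phi$. ∎

## Appendix C. Index recovery: proof of Proposition 4.2

*Marginals.* For $D\subset[d]$, we have $\log p_D=F_D(\sum_{j\in D}\varphi_j)+\sum_{j\in D}b_j$, where
$$F_D(u)=\log\int\exp\Big(F\big(u+\sum_{j\notin D}\varphi_j\big)+\sum_{j\notin D}b_j\Big)\,dx_{D^c}.\tag{C.1}$$
The derivatives of $F_D$ of orders $1,\dots,s$ are polynomials in expectations of products of derivatives of $F$. They are bounded by $C$, whatever $d$ is.

For $|D|\le r+q+1$, normalization then gives $c\le p_D\le C$ and $\|p_D\|_{C^s}\le C$. By (A3), also $\pi_D\le C$. Consequently
$$\|\pi_D-p_D\|_{L^2}^2\le C\int(\sqrt{\pi_D}-\sqrt{p_D})^2\le C\eta^2.\tag{C.2}$$

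*The candidate.* Take $S_l$ from (A2), a cell $W_l$ containing $z_l$, and the grid matrix $\Gamma$ nearest to $J_1(z_1)$. Fix $l$ and $i\notin S_l$, and put $D=S_l\cup\{i\}\cup T$ with $T$ from (A2).

The covariance in (A2) is $C$-Lipschitz in the conditioning point. For large $C_0$ it is therefore at least $\kappa I/2$ on $W_l\times[0,1]$. It equals $J_l^\top\operatorname{Cov}(\nabla F_D\mid y,t)J_l$, so $\|J_l^{-1}\|\le C\kappa^{-1/2}$ on $W_l$. It follows that
$$\|\Gamma J_1(y)^{-1}-I\|\le\frac{C}{m\sqrt\kappa}\le\frac12\qquad(y\in W_1),$$
and hence $\|M-I\|\le\frac12$. Also $\theta=(R_{l,i},\beta)$ satisfies $|\theta|\le C\kappa^{-1/2}\le m/2$.

*Conditioning.* Put $G=[\partial_y\mu,\ \mu]$. For a unit vector $(v,v_0)$, let
$$f(x_T)=p_D\,\big(v\cdot\nabla_{S_l}\log p_D+v_0\big).$$
The factor in parentheses has conditional variance at least $\kappa|v|^2/2$, and its conditional mean is within $C|v|$ of $v_0$. Hence $\|f\|_{L^2}\ge c\sqrt\kappa$. Since $f$ is $C$-Lipschitz, averaging it over grid cells changes this norm by at most $C/m$. The integrals of $f$ over those cells are entries of $G(v,v_0)^\top$. Therefore
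$$\sigma_{\min}(G)\ge c\sqrt\kappa\,m^{-q/2}.$$
On $W_l\times[0,1]$, the pseudoinverse $G^+$ and the vector $\theta$ thus have $C^1$ norms $\lesssim1$.

*Kernel error.* The kernel $k_h$ reproduces polynomials of degree below $s$ and vanishes for $|t-t'|>h$. It satisfies $|k_h|\le C/h$ and $|\partial_tk_h|\le C/h^2$. Put $\delta=\widehat\mu-\mu$. Taylor's theorem, Young's inequality and (C.2) give
$$\|\mathbb E\delta\|_{L^2}+h\|\nabla\mathbb E\delta\|_{L^2}\lesssim h^s+\eta\le2h^s.$$
The function $\delta-\mathbb E\delta$ is an average of $n$ independent centered elements of the Sobolev space $H^1$, each with squared norm $\lesssim h^{-r-3}$. Its fourth moment in that space is $\lesssim(nh^{r+3})^{-2}$. Since $s\ge3$, we have $(nh^{r+3})^{-1}\le h^{2s-3}\le h^s$. Thus
$$\mathbb E\|\delta\|_{H^1}^4\lesssim h^{2s}.\tag{C.3}$$

Now let $\omega(y,t)$ be a deterministic weight with $|\omega|\lesssim1$. After integration against $\omega$ in $y$, one summand of $\widehat\mu$ is $\lesssim h^{-1}\mathbf 1\{|X_i-t|\le h\}$. Its variance is $\lesssim1/h$. Hence
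$$\mathbb E\int_0^1\Big|\int\omega(y,t)\,\delta(y,t)\,dy\Big|^2dt\lesssim h^{2s}+\frac1{nh}\lesssim h^{2s}.\tag{C.4}$$

*Linearization.* At a point of $W_l\times[0,1]$, put $e=|\delta|+|\nabla\delta|$ and $\Delta=\partial_t\delta-[\partial_y\delta,\ \delta]\,\theta$. The least-squares solution satisfies
$$|\widehat\theta-\theta|\lesssim e,\qquad|\widehat\theta-\theta-G^+\Delta|\lesssim e^2.\tag{C.5}$$
To see this, suppose first that $e\le(d/\kappa)^{-C}$ for a large $C$. Then $\widehat G=[\partial_y\widehat\mu,\ \widehat\mu]$ has full column rank and $\|\widehat G^+-G^+\|\lesssim e$. By (3.1), the unconstrained solution is $\theta+\widehat G^+\Delta$. It lies in the ball of radius $m$, so (C.5) holds. For larger $e$, (C.5) follows from $|\widehat\theta-\theta|\le2m$ and $|G^+\Delta|\lesssim e$.

*Averaging.* Let $\omega(y,\tau)$ be deterministic, with $C^1$ norm $\lesssim1$, and let it vanish unless $y$ is interior to $W_l$. Consider
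$$I(t)=\int_0^t\!\!\int\omega\,(\widehat R_{l,i}-R_{l,i})\,dy\,d\tau.$$
The remainder in (C.5) contributes $\lesssim\|\delta\|_{H^1}^2$ uniformly in $t$, and (C.3) bounds its second moment. In the linear term, integrate by parts to remove the derivatives from $\delta$. The result is
$$\int_0^t\!\!\int\omega_0\,\delta\,dy\,d\tau+\Big[\int\omega_1(y,\tau)\,\delta(y,\tau)\,dy\Big]_{\tau=0}^{\tau=t},$$
with deterministic weights $|\omega_0|,|\omega_1|\lesssim1$. The boundary term at zero does not depend on $t$. By (C.4):

- (a) $\mathbb E\|I-\int_0^1I\|_{L^2}^2\lesssim h^{2s}$;
- (b) if $\omega$ also vanishes at $\tau=0$ and $\tau=1$, there is no boundary term in $I(1)$, and $\mathbb E|I(1)|^2\lesssim h^{2s}$.

For $i\notin S_1$, apply (a) with $\omega=w_1\Gamma$. For $i\in S_1$, expand the error of each product in (3.2) as
$$R_{1,k}\,(\widehat R_{2,i}-R_{2,i})_k+(\widehat R_{1,k}-R_{1,k})\,(R_{2,i})_k+(\widehat R_{1,k}-R_{1,k})\,(\widehat R_{2,i}-R_{2,i})_k.$$
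The first term is covered by (a) after integration over $y$. For each upper limit $t$, the second is covered by (b) in the variables $(y,y_k')$, because $w_2$ has compact support. The third contributes $\lesssim$ the product of the two $L^2$ errors. By (C.3), (C.5) and the Cauchy–Schwarz inequality, that product has second moment $\lesssim h^{2s}$.

Finally $|M\varphi_i|\le2A$, so projection onto the ball cannot increase the error. ∎

## Appendix D. Conditional densities: proof of Proposition 4.3

Replace $\varphi_i$ by $M\varphi_i$ and $F$ by $F\circ M^{-1}$. This changes the derivative bounds by constant factors.

Fix $i$ and put $g^*=\log\pi(x_i\mid x_{<i})$. Define the seminorm
$$\|g\|_*^2=\mathbb E_\pi\operatorname{Var}_t\,g(X_{<i},t),$$
where $t$ is uniform on $[0,1]$. Let $\mathcal K(g)$ be the expected KL divergence from $\pi(\cdot\mid X_{<i})$ to the density proportional to $e^{g(X_{<i},\cdot)}$. Let $\mathcal R(g)$ be the expectation of (3.3).

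*Comparing the losses.* The coefficient constraints make $f$ and $a$ Lipschitz with constant $C$, and $|\widehat\varphi_i|\le2A$. Every $g\in\mathcal G_i$ therefore has oscillation at most $C$ in $x_i$. So does $g^*$, by (A3). For any $g$ with this property,
$$c\|g-g^*\|_*^2\le\mathcal K(g)\le C\|g-g^*\|_*^2,\tag{D.1}$$
and the same two bounds hold for $\mathcal R(g)-\mathcal R(g^*)$.

For (D.1), the conditional divergence equals $\int_0^1(1-\lambda)\operatorname{Var}_\lambda(g-g^*)\,d\lambda$. The variance is taken under the density proportional to $e^{g^*+\lambda(g-g^*)}$, which lies in $[c,C]$.

For $\mathcal R$, symmetrize in the pair $(t,t')$. The integrand becomes $\frac12[e^{g^*(t)}\ell(u)+e^{g^*(t')}\ell(-u)]$ with $u=g(t)-g(t')$. It is minimized at $u=g^*(t)-g^*(t')$, and its second derivative lies in $[c,C]$ on the relevant range. Integrating the squared difference over $(t,t')$ gives twice the variance.

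*Approximation.* Tensor cardinal splines of order $s$ have a quasi-interpolant that reproduces polynomials of degree below $s$ and whose coefficients are a fixed finite convolution of the grid values [5, Ch. III]. A function with bounded derivatives of orders $1,\dots,s$ is therefore within $Ch^s$ of a spline whose adjacent coefficients differ by at most $C_1h$. Apply this to $F_{[i]}$ of (C.1), and to $b_i$ extended past the endpoints by its Taylor polynomials. This fixes $C_1$.

The conditional density $p(x_i\mid x_{<i})$ is proportional to $e^{g^p}$, where $g^p=F_{[i]}(\sum_{j\le i}\varphi_j)+b_i$. Additive constants do not affect the seminorm, $F_{[i]}$ is $C$-Lipschitz, and the univariate marginals of $\pi$ are bounded. Hence
$$\inf_{g\in\mathcal G_i}\|g-g^*\|_*^2\le C\Big(\mathcal K(g^p)+h^{2s}+d\sum_j\|\widehat\varphi_j-\varphi_j\|_{L^2}^2\Big).\tag{D.2}$$

*Estimation.* We follow the argument of [13]. The coefficient vector $\theta$ ranges over a compact convex set of dimension $m_0\le C(d/h)^r$. Take $n+1$ independent observations, with losses $\ell(u_k\cdot\theta)$ and total loss $Q$. Let $\bar\theta$ minimize $Q$, and let $\theta^k$ be the fit with observation $k$ omitted. Put
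$$\Sigma=\sum_ku_ku_k^\top,\qquad\lambda_k=u_k^\top\Sigma^+u_k,\qquad e_k=|u_k\cdot(\theta^k-\bar\theta)|.$$
On the feasible range, $\ell''\ge c$ and $|\ell'|\le1$. Therefore
$$c\,(\theta^k-\bar\theta)^\top\Sigma\,(\theta^k-\bar\theta)\le Q(\theta^k)-Q(\bar\theta)\le n^{-1}+e_k.$$
The Cauchy–Schwarz inequality gives $e_k^2\le C\lambda_k(n^{-1}+e_k)$, so $e_k\le n^{-1}+C\lambda_k$. Since $\sum_k\lambda_k\le m_0$,
$$\mathbb E\,\mathcal R(\widehat g_i)=\frac{\mathbb E\sum_k\ell(u_k\cdot\theta^k)}{n+1}\le\frac{\mathbb E\,Q(\bar\theta)}{n+1}+\frac{Cm_0}{n}\le\inf_{\mathcal G_i}\mathcal R+\frac{Cm_0}{n}.$$

By the comparison of losses, $\mathbb E\,\mathcal K(\widehat g_i)$ is at most $Cm_0/n$ plus $C$ times the right side of (D.2). Sum over $i$. By the chain rule, the terms $\mathcal K(\widehat g_i)$ sum to $\mathcal D_{\rm KL}(\pi\|\widetilde\pi)$ and the terms $\mathcal K(g^p)$ sum to $\eta^2$. ∎

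## Appendix E. Proofs of Proposition 4.4 and Corollary 4.5

*Lower bound.* Split the first $3r$ coordinates into $r$ triples, and let $\Phi$ list their sums. Let the remaining coordinates be independent and uniform. Take $F=F_0+f$ plus a normalizing constant, where $F_0(u)=|u|^2/2$ on $[0,3]^r$ and $F_0$ has bounded derivatives on $\mathbb R^r$.

Let $S_1$ and $S_2$ be the first and second members of the triples. Given $l$ and $i$, let $T$ contain one member of each triple outside $S_l\cup\{i\}$. For $f=0$ the triples are independent, so the covariance in (A2) is diagonal. Each component of the score has derivative at least one in the corresponding coordinate of $T$, since integrating out a coordinate adds a variance to $F_0''=1$. The conditional densities are bounded below, so the covariance is bounded below by a constant. This persists when $\|f\|_{C^s}$ is small.

The conditional law of $X$ given $U=\Phi(X)$ does not depend on $f$, so $U$ is sufficient. Its density $g_0$ at $f=0$ is smooth and positive on $[1,2]^r$. Taking $f=\log(1+g/g_0)$ produces every density $g_0+g$ with $g$ compactly supported in $(1,2)^r$, $\int g=0$ and $\|g\|_{C^s}$ small. The minimax squared Hellinger risk over such a family is at least $cN^{-2s/(2s+r)}$ [20]. KL divergence dominates squared Hellinger distance and does not increase under $\Phi$. ∎

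*Corollary 4.5(i).* Apply Theorem 2.2. Multiply $F$ by a smooth cutoff that is compactly supported in $\Phi(\Omega)$ and equals one near $\Phi([0,1]^d)$. This gives (A1). For (A2), take any $S_l$ and $z_l$, and let $T$ contain all remaining coordinates. The block $(\nabla^2L)_{S_l,T}$ has rank $r$, so no nonzero linear functional of $\nabla_{S_l}L$ is constant in $x_T$. The covariance is thus positive definite. It is continuous in $t\in[0,1]$, which gives $\kappa>0$. ∎

*Corollary 4.5(ii).* Normalize so that $\varphi_i(0)=0$ and $\int e^{b_i}=1$. Then $|\Lambda_i|\le A_0^2$ on the support of $\nu$. Every marginal has the form (1.1), with
$$F_D(u)=\log\int\exp\Big(\theta\cdot u-\sum_{j\in D}\Lambda_j(\theta)\Big)\nu(d\theta).$$
The derivatives of $F_D$ are cumulants of a law on the ball of radius $A_0$. Taking $D=[d]$ gives (A1).

Let $S_1$ and $S_2$ be two of the three given sets, with their given points $z_1$ and $z_2$. For $i\notin S_l$, let $T$ be one of the three sets that differs from $S_l$ and avoids $i$. Put $D=S_l\cup\{i\}\cup T$. On the range of $\sum_{j\in D}\varphi_j$, the Hessian $\nabla^2F_D$ is the covariance of a law whose density relative to $\nu$ is at least $c$. It is therefore at least $c\kappa_0I$.

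For a unit vector $v$, the function $v\cdot\nabla_{S_l}\log p_D$ has $x_T$-gradient $J_T^\top(\nabla^2F_D)J_l(z_l)v$, where $J_T=(\varphi_j')_{j\in T}$. For every $t$, this gradient has norm at least $c\kappa_0^3$ at some point. The function has bounded second derivatives, and the conditional density of $X_T$ is bounded below. Its conditional variance is therefore bounded below in terms of $(r,s,A_0,\kappa_0)$, which is (A2). ∎
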